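# Hyperplane complexity of optimal location tests for high-dimensional normal scale mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signs and ranks obtained by counting random hyperplanes are meant for high-dimensional data, but the theory of the resulting one-sample test keeps the dimension $p$ fixed and asks for far more hyperplanes than there are observations. The number really needed is determined here for normal scale mixtures with unknown scatter and square integrable inverse scale, when $p\to\infty$ and $p/n\to\gamma<1$. Consider tests that see only the positions of the observations and their reflections relative to $m$ hyperplanes, selected in any affine invariant and reflection invariant way. Such a test can reach the optimal local power if and only if $m/p\to\infty$, and its local power is trivial if $m/p\to0$. The optimum is attained, simultaneously for all the mixing laws, by an exactly valid test that uses raw hyperplane counts as scores. Its limiting power is found explicitly as a function of the numbers of hyperplanes. For continuous mixing laws and under the null hypothesis, the ranks of randomized lift-interdirections are shown to be consistent if and only if their number of hyperplanes is of larger order than $\sqrt p+p^2/n$.

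*Keywords:* Interdirection; Lift-interdirection; Multivariate rank; High dimension; One-sample test; Lower bound

## 1. Introduction

A great deal can be learned about a multivariate sample merely by recording on which sides of certain hyperplanes its points lie. Randles (1989) estimated angles in this way by means of interdirections. Hettmansperger et al. (1999) and Oja and Paindaveine (2005) added hyperplane-based distances and ranks, and the latter authors obtained versions of the optimal tests of Hallin and Paindaveine (2002) that need no scatter estimator.

The price is the number of hyperplanes. Hudecová et al. (2020) reduced it by subsampling. Hudecová and Šiman (2022) removed the remaining exponential factor with randomized lift-interdirections and ran the resulting test in dimension 100; see also Hudecová and Šiman (2024). Their theorems, however, assume a fixed dimension and a number $m$ of hyperplanes with $m/n\to\infty$. This leaves open whether hyperplane counting can be optimal when the dimension is large, and how many hyperplanes that takes.

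This article answers both questions for the one-sample location problem in normal scale mixtures with square integrable inverse scale, when $p\to\infty$ and $p/n\to\gamma<1$. There are three findings.

- The number of random data hyperplanes that *fail* to separate $X_i$ from $-X_i$ is itself an optimal score. Used without ranking, it gives a test with optimal local power for all the mixing laws at once. This requires $m_C\gg p$ hyperplanes for the signs and only $m_L\gg\sqrt p$ for the scores. The loss at the two critical orders is computed exactly.
- No ingenuity in choosing or using the hyperplanes lowers the order $p$. The choice may depend on the whole sample, provided that it is affine invariant and reflection invariant. With $O(p)$ hyperplanes, some local power is always lost, and with $o(p)$ hyperplanes, all of it is.
- For continuous mixing laws, the ranks of Hudecová and Šiman (2022) are consistent under the null hypothesis exactly when $m_L\gg\sqrt p+p^2/n$.

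Earlier high-dimensional sign tests rest on spatial signs (Wang et al., 2015; Paindaveine and Verdebout, 2016), recently in combination with regularized scatter matrices (Feng et al., 2026; Zhao et al., 2026). They can handle $p>n$, but they are not affine invariant. The advantage of inverse norms as weights in high dimensions is due to Feng et al. (2021). What is new here is that hyperplane counts produce these weights in the unknown Mahalanobis geometry. The lower bound is closest to those for testing under communication constraints (Acharya et al., 2020; Szabó et al., 2023). Those concern separation rates for messages computed from separate parts of the data. Here every recorded sign may depend on all the observations, and the loss to be detected is only a constant factor. The proof therefore takes another route, borrowing replicas and overlaps from the theory of spin glasses (Panchenko, 2013).

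The restriction to normal scale mixtures concerns only the asymptotic results, as the new test keeps its level under central symmetry alone. These mixtures are the elliptical families that are consistent across all dimensions (Kano, 1994), and the moment condition admits every Student distribution.

Section 2 defines the tests and the class of their competitors. Section 3 states the results, Section 4 evaluates the formulas, and Section 5 concludes. All proofs are in Appendix A.

## 2. Definitions and notation

Let $X_1,\dots,X_n$ be independent random vectors with densities on $\mathbb R^p$, $2\le p\le n-2$. The null hypothesis $H_0$ says that their center $\theta$ is the origin. Affine invariance therefore refers to nonsingular linear maps.

Write $\mathcal Q(n,k)$ for the family of $k$-element subsets of $\{1,\dots,n\}$. For $q\in\mathcal Q(n,p-1)$, let $d_q$ be a unit normal, oriented by a fair coin, of the hyperplane through the origin and $X_j$, $j\in q$. For $q\in\mathcal Q(n,p)$ and signs $s=(s_j)_{j\in q}$, the hyperplane through the points $s_jX_j$, $j\in q$, has an equation $u_{q,s}^\top x=1$. With $\operatorname{sign}0=0$, put
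$$S^q(x)=\operatorname{sign}(d_q^\top x),\qquad S^q_s(x)=\operatorname{sign}(u_{q,s}^\top x-1).$$

A design consists of a list $\mathcal Q_C$ of $m_C$ sets $q$ of the first kind and a list $\mathcal Q_L$ of $m_L$ pairs $(q,s)$. Incomplete interdirections estimate angles by $a_{ii}=0$ and
$$a_{ij}=\frac\pi2(1-H_{ij}),\qquad H_{ij}=\frac1{m_C}\sum_{q\in\mathcal Q_C}S^q(X_i)S^q(X_j),\qquad i\ne j.$$
The randomized lift-interdirection of $X_i$ is
$$\widehat L_i=\sum_{(q,s)\in\mathcal Q_L}\frac{1-S^q_s(X_i)S^q_s(-X_i)}2=m_L-W_i-\frac{J_i}2,\tag{1}$$
where $J_i$ counts the pairs in $\mathcal Q_L$ with $i\in q$ and
$$W_i=\#\{(q,s)\in\mathcal Q_L:\ |u_{q,s}^\top X_i|<1\}$$
counts the hyperplanes leaving $X_i$ and $-X_i$ strictly on the same side. Let $\widehat R_i$ be the rank of $\widehat L_i$; ties are always broken at random. The van der Waerden test of Hudecová and Šiman (2022) rejects $H_0$ if
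$$S=\frac1n\sum_{i,j=1}^nK_iK_j\cos a_{ij}>\chi^2_{p,1-\alpha},\qquad K_i=\big(\chi^2_{p,\widehat R_i/(n+1)}\big)^{1/2},\tag{2}$$
where $\chi^2_{p,v}$ is the $v$-quantile of $\chi^2_p$.

The new test needs no score function. For $\epsilon\in\{-1,1\}^n$, put
$$T(\epsilon)=\sum_{q\in\mathcal Q_C}\Big(\sum_{i=1}^n\epsilon_iW_iS^q(X_i)\Big)^2.$$
Draw independent uniform sign vectors $\epsilon^1,\dots,\epsilon^N$, and let $\mathbf 1=(1,\dots,1)^\top$. The test $\phi_W$ rejects $H_0$ if
$$1+\#\{l:\ T(\epsilon^l)\ge T(\mathbf 1)\}\le\alpha(N+1).$$
The hyperplanes are computed only once, so it takes $O\big((m_C+m_L)(p^3+np)+Nm_Cn\big)$ operations.

The competitors are described next.

**Definition.** A *hyperplane scheme of size $m$* is a possibly randomized rule that inspects the whole sample, selects affine functions $f_1,\dots,f_m$ on $\mathbb R^p$, and reports the table
$$\mathcal T=\big(\operatorname{sign}f_l(X_i),\ \operatorname{sign}f_l(-X_i)\big)_{i\le n,\ l\le m},$$
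subject to two conditions:

(i) the conditional law of $\mathcal T$ given the sample is unchanged by nonsingular linear transformations of the sample;

(ii) the conditional law of $(f_1,\dots,f_m)$ is unchanged if any $X_i$ is replaced with $-X_i$.

A test is *based on* the scheme if it is a possibly randomized function of $\mathcal T$.

Condition (ii) is the invariance for which lift-interdirections were symmetrized and then randomized. Some such condition is indispensable, for otherwise the orientation of one hyperplane could encode the decision of any affine invariant test. Under Assumption C below, both $\phi_W$ and (2) are based on a scheme of size $m_C+m_L$.

**Assumption A.** *$X_i=\theta+\xi_i^{-1}\Sigma^{1/2}Z_i$, where $\Sigma$ is positive definite, $Z_i\sim N(0,I_p)$, $\xi_i>0$, and all the $Z_i$ and $\xi_i$ are independent. The $\xi_i$ have a common distribution function $F$, which does not depend on $n$, and $\mathrm E\xi_1^2=1$.*

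Any finite $\mathrm E\xi_1^2$ can be absorbed in $\Sigma$. The normal law has $\xi_1=1$, and Student's $t_k$ has $\xi_1^2\sim\chi^2_k/k$. Put $\mu=\mathrm E\xi_1\le1$.

**Assumption B.** *As $n\to\infty$, $p\to\infty$, $p/n\to\gamma\in[0,1)$, and $n\theta^\top\Sigma^{-1}\theta/\sqrt{2p}\to\tau\in[0,\infty)$.*

**Assumption C.** *The members of $\mathcal Q_C$ and $\mathcal Q_L$ are drawn uniformly, with replacement, independently of each other and of all the $\xi_i$ and $X_i$.*

Fix $\alpha\in(0,1)$. A sequence of tests has asymptotic level $\alpha$ if its null rejection probabilities under Assumption A are at most $\alpha+o(1)$ uniformly in $\Sigma$. With $\Phi$ the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$, write
$$\beta_\tau(e)=\Phi\big(e\,\tau\sqrt{1-\gamma}-z_\alpha\big),\qquad 0\le e\le1.$$
A test with limiting power $\beta_\tau(e)$ is said to have efficiency $e$.

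## 3. Theory

Proposition 1 identifies $\beta_\tau(1)$ as the optimal power. It serves as the yardstick and is assembled from classical ingredients: the factor $\sqrt{1-\gamma}$ is that found by Bai and Saranadasa (1996) for Hotelling's test, and the least favorable weights go back to Giri and Kiefer (1964).

**Proposition 1.** *Let Assumptions A and B hold, and consider tests of asymptotic level $\alpha$, which may even use $F$ and $\xi_1,\dots,\xi_n$.*

1. *If the tests are affine invariant, their power is at most $\beta_\tau(1)+o(1)$.*
2. *Invariant or not, for any $0<\tau_1<\tau_2$, their infimal power over all $(\theta,\Sigma)$ with $\tau_1\le n\theta^\top\Sigma^{-1}\theta/\sqrt{2p}\le\tau_2$ is at most $\beta_{\tau_1}(1)+o(1)$.*

The next two propositions are the main results. The first gives the power obtained from a given number of random hyperplanes.

**Proposition 2.** *Let Assumption C hold.*

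1. *The test $\phi_W$ is affine invariant. Its rejection probability is at most $\alpha$ whenever the $X_i$ are independent with densities symmetric about the origin.*
2. *Let Assumptions A and B hold, $N\to\infty$, $m_C/p\to\kappa_C\in(0,\infty]$, and $m_L/\sqrt p\to\kappa_L\in(0,\infty]$. Then the power of $\phi_W$ tends to $\beta_\tau(e_Ce_L)$, where*
$$e_C=\Big(1+\frac{\pi^2}{4(1-\gamma)\kappa_C}\Big)^{-1/2},\qquad e_L=\Big(1+\frac{\pi\mu}{2(1-\gamma)\kappa_L}\Big)^{-1}.\tag{3}$$
3. *Under the same assumptions, the power of the test (2) tends to*
$$\Phi\Big(e_C\big[\mu^2\tau\sqrt{1-\gamma}-(1-\gamma)^{-3/2}z_\alpha\big]\Big).\tag{4}$$

Hence $\phi_W$ attains both bounds of Proposition 1 when $\kappa_C=\kappa_L=\infty$, although it uses neither $F$ nor $\Sigma$. The van der Waerden scores, by contrast, become nearly constant in high dimensions. Even after a correction of its size, the test (2) loses the factor $\mu^2$, which is below one for every non-normal mixture.

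The second main result applies to all schemes.

**Proposition 3.** *Let Assumptions A and B hold and let $\kappa\in[0,\infty)$. There is a number $\bar e=\bar e(\kappa,\gamma,F)<1$ such that any tests of asymptotic level $\alpha$ based on hyperplane schemes with $\limsup m/p\le\kappa$ have power at most $\beta_\tau(\bar e)+o(1)$. Moreover, with an absolute constant $C_0$,*
$$\bar e\le C_0K^2\sqrt{\frac{\kappa}{1-\gamma}}+\sqrt{2\,\mathrm E\,\xi_1^2\,\mathrm I(\xi_1>K)}\qquad\text{for every }K>0.\tag{5}$$
*In particular, $\bar e=0$ if $\kappa=0$.*

The proposition holds along subsequences as well. Together with Proposition 2 for $m_C=\lfloor m/2\rfloor$ and $m_L=m-m_C$, it gives the following answer.

**Corollary.** *Under Assumptions A and B with $\tau>0$, tests of asymptotic level $\alpha$ and limiting power $\beta_\tau(1)$ can be based on hyperplane schemes of size $m$ if and only if $m/p\to\infty$.*

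For normal data, take $K=1$ in (5) and $m_L=\lceil p^{3/4}\rceil$ in (3). For fixed $\gamma$, the best efficiency available from $\kappa p$ hyperplanes is then seen to be of exact order $\min(1,\sqrt\kappa)$, and random data hyperplanes attain this order.

The last result concerns the ranks themselves. Let $R_i^M$ be the rank of $\|\Sigma^{-1/2}X_i\|$, and call ranks $R_i$ *consistent* if $(R_1-R_1^M)/n\to0$ in probability.

**Proposition 4.** *Let Assumptions A, B and C hold with $\theta=0$ and $F$ continuous.*

1. *The ranks of the $\widehat L_i$ are consistent if and only if $m_L/(\sqrt p+p^2/n)\to\infty$.*
2. *The ranks of the $-W_i$ are consistent if and only if $m_L/\sqrt p\to\infty$.*

The condition $m_L/n\to\infty$ of Hudecová and Šiman (2022) is thus necessary for their ranks precisely when $\gamma>0$. The term $p^2/n$ comes entirely from the half-counts $J_i/2$ in (1), and it disappears when they are dropped.

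## 4. Numerical illustration

All numbers in this section are values of the limiting formulas, not simulation results.

**Table 1.** The factors in (3). The values of $e_L$ are for normal data, which minimize it.

| | $\gamma$ | $\kappa=1$ | $5$ | $10$ | $50$ | $500$ |
|---|---|---|---|---|---|---|
| $e_C$ for $m_C=\kappa p$ | 0 | 0.537 | 0.818 | 0.896 | 0.976 | 0.998 |
| | 0.1 | 0.517 | 0.804 | 0.886 | 0.974 | 0.997 |
| | 0.5 | 0.410 | 0.709 | 0.818 | 0.954 | 0.995 |
| $e_L$ for $m_L=\kappa\sqrt p$ | 0 | 0.389 | 0.761 | 0.864 | 0.970 | 0.997 |
| | 0.1 | 0.364 | 0.741 | 0.851 | 0.966 | 0.997 |
| | 0.5 | 0.241 | 0.614 | 0.761 | 0.941 | 0.994 |

The largest power experiment of Hudecová and Šiman (2022) has $p=100$, $n=1000$, $m_C=m_L=5000$ and $\alpha=0.10$. This corresponds to $\gamma=0.1$, $\kappa_C=50$ and $\kappa_L=500$. Formula (4) gives the size $0.072$, in line with their remark that the test sometimes has a lower empirical size than Hotelling's. For Cauchy data, $\mu^2=2/\pi$. At $\tau\sqrt{1-\gamma}=2$, the limiting powers are then $0.41$ for the test (2) and $0.75$ for $\phi_W$ computed from the very same hyperplanes, while the optimum is $0.76$.

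## 5. Concluding remarks

In the models considered, optimal location testing by hyperplanes costs just more than a constant number of hyperplanes per dimension, however large the sample is. Nearly all of this cost goes to the signs. The radial information, originally the computational bottleneck, needs just more than $\sqrt p$ hyperplanes.

The exact best efficiency for finite $\kappa>0$ is not determined here. The asymptotic results also do not cover $\gamma=1$, nonlocal alternatives, or elliptical laws outside Assumption A.

## Appendix A. Proofs and auxiliary results

Unless indicated otherwise, probabilities and expectations refer to $\theta=0$ and, by invariance, $\Sigma=I_p$. Limits of random quantities are in probability, $\Rightarrow$ denotes convergence in law, and $c,C$ are positive constants free of $n$. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm. Put
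$$\delta=\tau\sqrt{1-\gamma},\quad \nu=\frac{p(n-p)}n,\quad \omega=\frac{(n-p+1)(n-p)}{n(n-1)},\quad c_n=\frac{2(1-p/n)}{\pi\sqrt p}.$$

Let $\xi=(\xi_1,\dots,\xi_n)^\top$, let $Y$ be the $n\times p$ matrix with rows $\xi_iX_i^\top$, and let $P$ be the orthogonal projection onto its column space. The pair $(\xi,P)$ determines the sample up to a nonsingular linear map. Under $H_0$, $P$ is independent of $\xi$ and uniform among the projections of rank $p$. For $i\ne j$, define
$$G_{ij}=\frac{nP_{ij}}{\sqrt\nu},\qquad B_{ij}=\frac{\pi\sqrt\nu}{2\omega}H_{ij},\qquad B^*_{ij}=\frac{\sqrt\nu}{\omega}\cos a_{ij}.$$
For such an array $D$ and weights $w$, let $[D]_w$ be the matrix with zero diagonal and off-diagonal entries $w_iw_jD_{ij}/n$. Finally, put
$$M=[G]_\xi,\qquad \Lambda=\mathbf 1^\top M\mathbf 1/\sqrt2.$$

The following published facts are used.

**(F1)** (de Jong, 1987.) If $A_n$ are symmetric with zero diagonal, $\|A_n\|\to v<\infty$, $\|A_n\|_{\rm op}\to0$, and $\epsilon$ is a uniform sign vector, then $\epsilon^\top A_n\epsilon/\sqrt2\Rightarrow N(0,v^2)$.

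**(F2)** (Kahane, 1985.) Let $(U_j)_{j\le k}$ and $(V_j)_{j\le k}$ be centered Gaussian vectors with $\mathrm EU_iU_j\le\mathrm EV_iV_j$ for all $i,j$. For convex $\psi$ of at most linear growth, $\mathrm E\psi\big(k^{-1}\sum_j\exp(U_j-\mathrm EU_j^2/2)\big)$ does not exceed the same expression for $V$.

**(F3)** (Concentration on $SO(n)$; Meckes, 2019, Theorem 5.17.) There is an absolute $c_0>0$ such that $\Pr(\langle P,A\rangle>y\|A\|)\le\exp(-c_0ny^2)$ for $y>0$ and fixed symmetric $A$ of trace zero. Indeed, $\langle P,A\rangle$ is a centered $2\|A\|$-Lipschitz function of a uniform rotation.

**(F4)** (Chikuse, 1990.) If $U$ is a uniform $n\times p$ matrix with orthonormal columns and $\Omega$ is positive definite, then $\mathrm E\det(U^\top\Omega U)^{-n/2}=(\det\Omega)^{-p/2}$.

**(F5)** (Erdős, 1945.) If at least $l$ of the numbers $x_j$ satisfy $|x_j|\ge c$, and the $s_j$ are independent uniform signs, then $\sum_js_jx_j$ falls in a given open interval of length $2c$ with probability at most $l^{-1/2}$.

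The proofs also use Lemmas 1–4, which follow them and do not depend on the propositions.

**Proof of Proposition 1.** An invariant test is a function of $(\xi,P)$, so claim 1 follows from Lemma 1 and the Neyman–Pearson lemma.

For claim 2, the Hunt–Stein theorem (Lehmann and Romano, 2005, Section 8.5) permits a restriction to tests invariant under the amenable group of triangular matrices with positive diagonal. These are functions of $\xi$ and of the Gram–Schmidt orthonormalization $o_1,\dots,o_p$ of the columns of $Y$. Fix $\tau\in(\tau_1,\tau_2)$, take $\Sigma=I_p$, and let the coordinates $\theta_j$ be independent $N(0,v_j/n)$, where
$$v_j=\tau\sqrt{2p}\,\frac{n(n-p)}{p\,n_j(n_j-1)},\qquad n_j=n-j+1.$$
As $\sum_jv_j=\tau\sqrt{2p}$ and $\max_jv_j=O(p^{-1/2})$, this prior concentrates on the stated alternatives.

Let $\xi^{(j)}$ be the component of $\xi$ orthogonal to $o_1,\dots,o_{j-1}$. Let $b_j$ be the squared cosine between $o_j$ and $\xi^{(j)}$, and put $h_j=v_j\|\xi^{(j)}\|^2/n$. Under the prior, given $\xi$ and its predecessors, $o_j$ is the direction of a centered normal vector with covariance $I+v_j\xi^{(j)}\xi^{(j)\top}/n$ in a space of dimension $n_j$. The likelihood ratio is therefore
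$$\prod_{j=1}^p(1+h_j)^{-1/2}\Big(1-\frac{h_jb_j}{1+h_j}\Big)^{-n_j/2}.$$
Under $H_0$, $b_j$ is $\mathrm{Beta}(1/2,(n_j-1)/2)$ independently of the past. Also $\|\xi^{(j)}\|^2/n_j\to1$, and this is uniform in $j$ because $\|\xi^{(j)}\|$ is monotone in $j$. Hence $\max_jh_j=O_P(p^{-1/2})$ and $\sum_jh_j^2\to2\delta^2$. The logarithm of the ratio equals
$$\frac12\sum_jh_j(n_jb_j-1)-\frac14\sum_jh_j^2+o_P(1),$$
which tends in law to $N(-\delta^2/2,\delta^2)$ by the martingale central limit theorem. The Neyman–Pearson lemma bounds the average power by $\beta_\tau(1)+o(1)$. Let $\tau\downarrow\tau_1$. □

**Proof of Proposition 2.** Affine invariance is clear. Fix a sign vector $\epsilon$, and replace every $X_i$ with $\epsilon_iX_i$ and every design sign $s_j$ with $\epsilon_js_j$. Under central symmetry, this preserves the joint law of the data and the design. It also leaves every hyperplane in place. Thus
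$$W_i,\ \widehat R_i,\ \xi_i\ \text{ are unchanged, while }H_{ij},\ \cos a_{ij},\ P_{ij}\text{ are multiplied by }\epsilon_i\epsilon_j.\tag{A.1}$$
With a further uniform sign vector $\epsilon^0$ and coordinatewise products, $(T(\mathbf 1),T(\epsilon^1),\dots,T(\epsilon^N))$ has therefore the law of $(T(\epsilon^0),T(\epsilon^0\epsilon^1),\dots,T(\epsilon^0\epsilon^N))$. The latter vector is exchangeable, which proves claim 1.

For claim 2, put $w_i=W_i/(m_Lc_n)$, $A=[B]_w$ and $Q(\epsilon)=\epsilon^\top A\epsilon/\sqrt2$. Then $T(\epsilon)$ is an increasing affine function of $Q(\epsilon)$ with coefficients free of $\epsilon$. Lemmas 2 and 4 give $\|A\|_{\rm op}+\|M\|_{\rm op}\to0$ and
$$\|A\|^2\to(e_Ce_L)^{-2},\qquad\langle A,M\rangle\to1,\qquad\|M\|^2\to1.$$
By (A.1), $(Q(\mathbf 1),\Lambda)$ has the law of $(\epsilon^\top A\epsilon,\epsilon^\top M\epsilon)/\sqrt2$ with an independent uniform $\epsilon$. Apply (F1) conditionally to linear combinations of $A$ and $M$. The pair is then asymptotically centered normal, with variances $(e_Ce_L)^{-2}$ and $1$ and covariance $1$. By (F1) and $N\to\infty$, the critical value for $Q(\mathbf 1)$ tends to $z_\alpha/(e_Ce_L)$.

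All these statistics are functions of $(\xi,P)$ and of independent randomization. By Lemma 1, the critical value has the same limit under the alternative, and Le Cam's third lemma gives $Q(\mathbf 1)\Rightarrow N(\delta,(e_Ce_L)^{-2})$ there. This proves claim 2.

For claim 3, put $w_i=K_i/\sqrt p$. Comparing Riemann sums of monotone functions with their integrals gives $\mathrm Ew_1^k\le2\,\mathrm E(\chi^2_p/p)^{k/2}\le C_k$. Applied to positive and negative parts, the same comparison shows that the numbers $(K_i^2-p)/\sqrt{2p}$ have mean square at most $2$. Their empirical law tends to $N(0,1)$, so their average tends to $0$. It also follows that $n^{-1}\sum_i(w_i-1)^2\to0$, whence $n^{-1}\sum_iw_i\xi_i\to\mu$. Separating the diagonal of $S$ gives
$$\frac{S-p}{\sqrt{2p}}=\frac{\omega\sqrt p}{\sqrt\nu}\cdot\frac{\mathbf 1^\top[B^*]_w\mathbf 1}{\sqrt2}+o(1),\qquad\frac{\omega\sqrt p}{\sqrt\nu}\to(1-\gamma)^{3/2}.$$
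By Lemma 4 and the argument for claim 2, $\mathbf 1^\top[B^*]_w\mathbf 1/\sqrt2\Rightarrow N(\mu^2\delta,e_C^{-2})$ under the alternative. Since $(\chi^2_{p,1-\alpha}-p)/\sqrt{2p}\to z_\alpha$, (4) follows. □

**Proof of Proposition 3.** The idea is to draw several projections compatible with the same table. The power is controlled by how similar they are, and a small table cannot force them to be very similar.

By (i), the conditional probability of $\mathcal T=t$ given $\xi$ and the sample is a function $g(t\mid\xi,P)$. Let $h(t\mid\xi)$ be its average over uniform $P$. Given $(\xi,\mathcal T)$, draw independent replicas $P^0,P^1,\dots$ from the null conditional law of $P$. This law has density $g(\mathcal T\mid\xi,\cdot)/h(\mathcal T\mid\xi)$ with respect to the uniform law. Each $(\xi,\mathcal T,P^j)$ is distributed as $(\xi,\mathcal T,P)$. Define $G^j,M^j,\Lambda^j$ from $(\xi,P^j)$, and put $O_{ij}=\langle M^i,M^j\rangle$. By Lemma 4, $O_{jj}\to1$ and $\|M^j\|_{\rm op}\to0$.

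Pass to a subsequence along which the power tends to its upper limit and $O_{01}$ converges in law. Let $r\in[0,1]$ be the larger of $0$ and the maximum of the support of the limit law.

*Step 1: the limiting power is at most $\beta_\tau(\sqrt r)$.* Let $\epsilon t$ be the table $t$ with the two signs of each pair interchanged in the rows where $\epsilon_i=-1$, and let $D_\epsilon=\operatorname{diag}(\epsilon)$. By (ii), $g(\epsilon t\mid\xi,D_\epsilon PD_\epsilon)=g(t\mid\xi,P)$, and so $h(\epsilon t\mid\xi)=h(t\mid\xi)$. The density of $(\mathcal T,P^1,\dots,P^k)$ given $\xi$ is $h(t\mid\xi)^{1-k}\prod_jg(t\mid\xi,P^j)$. Hence the law of $(M^1,\dots,M^k)$ is invariant under simultaneous conjugation by $D_\epsilon$.

Fix $k$ and pass to a further subsequence along which $(O_{ij})_{1\le i,j\le k}$ converges in law. By (F1), applied conditionally, $(\Lambda^1,\dots,\Lambda^k)$ tends in law to a mixture of centered Gaussian vectors with unit variances and all correlations at most $r$.

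Let $L$ be the likelihood ratio of Lemma 1 and $\bar L=k^{-1}\sum_{j=1}^kL(\xi,P^j)$. For a test $\phi=\phi(\mathcal T)\in[0,1]$ and any $y>0$,
$$\mathrm E_\theta\phi=\mathrm E(\phi\bar L)\le y\,\mathrm E\phi+\mathrm E(\bar L-y)_+.$$
Use Lemma 1 to pass to the limit, and apply (F2) to each component of the mixture. This gives
$$\lim\mathrm E_\theta\phi\le y\alpha+\mathrm E\Big(\frac1k\sum_{j=1}^k\exp\big(\delta\sqrt r\,\zeta_0+\delta\sqrt{1-r}\,\zeta_j-\delta^2/2\big)-y\Big)_+$$
with independent standard normal $\zeta_j$. As $k\to\infty$, the average tends in $L^1$ to $\exp(\delta\sqrt r\zeta_0-\delta^2r/2)$. For $y=\exp(\delta\sqrt rz_\alpha-\delta^2r/2)$, the bound becomes $\Phi(\delta\sqrt r-z_\alpha)$, as claimed.

*Step 2: a replica avoids very small sets.* There are at most $9^{nm}$ tables, so $h(\mathcal T\mid\xi)\ge9^{-nm}/n$ with probability at least $1-1/n$. On that event, the conditional density of $P^0$ is at most $n9^{nm}$. Thus, if a set $\mathcal E$ of projections is determined by $(\xi,\mathcal T,P^1,\dots,P^k)$ and has uniform measure at most $\rho_n$, then
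$$\Pr(P^0\in\mathcal E)\le1/n+n9^{nm}\rho_n.\tag{A.2}$$
Below, $\kappa'=\kappa/(1-\gamma)$, so that $m\le(\kappa'+o(1))\nu$.

*Step 3: $r$ is bounded away from $1$.* Fix a projection $P_*$ of rank $p$. Use (F4) with $P=UU^\top$ and $\Omega=I+(I-P_*)/x$, where $x>0$. Here $\det\Omega=(1+1/x)^{n-p}$ and
$$\det(U^\top\Omega U)\le\exp\big(\operatorname{tr}\{P(I-P_*)\}/x\big)=\exp\big(\|P-P_*\|^2/(2x)\big).$$
Markov's inequality yields
$$\Pr(\|P-P_*\|^2\le2x\nu)\le\exp(n\nu/2)(1+1/x)^{-n\nu/2}\le(3x)^{n\nu/2}.$$
Take $x=81^{-\kappa'}/4$. By (A.2), $\|P^0-P^1\|^2>2x\nu$ with probability tending to one.

For $v\in(0,1)$, let $\iota_i=\mathrm I(\xi_i\ge v)$. The matrix $\nu^{-1/2}(P^j-\frac pnI)$ has norm one, and $[G^j]_\iota$ results from it by setting some entries to zero. By Lemma 4, the squared norm of their difference tends to $1-\Pr(\xi_1\ge v)^2$. Consequently,
$$\|M^0-M^1\|\ge v^2\big\|[G^0]_\iota-[G^1]_\iota\big\|\ge v^2\Big(\sqrt{2x}-2\sqrt{1-\Pr(\xi_1\ge v)^2}\Big)-o_P(1).$$
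Choose $v$, depending only on $x$ and $F$, so that the bracket is at least $\sqrt x$. Since $\|M^0-M^1\|^2=2-2O_{01}+o_P(1)$, it follows that $r\le1-v^4x/2$.

*Step 4: $\sqrt r$ satisfies (5).* Assume $r>0$, and fix $k$, $K$ and $\kappa''>\kappa'$. Put $\bar M=k^{-1}\sum_{j=1}^kM^j$, so that $\|\bar M\|^2\le r+1/k+o_P(1)$. Put also $w_i=\xi_i\mathrm I(\xi_i\le K)$ and $A=\operatorname{diag}(w)\bar M\operatorname{diag}(w)$. Let $C_0=\sqrt{3/c_0}$. As $3>\log9$, (F3) and (A.2) show that, with probability tending to one,
$$\langle[G^0]_w,\bar M\rangle=\nu^{-1/2}\langle P^0,A\rangle\le C_0\sqrt{\kappa''}\,\|A\|\le C_0K^2\sqrt{\kappa''}\,\|\bar M\|.$$
By Lemma 4, $\|M^0-[G^0]_w\|^2\to1-(\mathrm Ew_1^2)^2\le2\mathrm E\xi_1^2\mathrm I(\xi_1>K)$. Therefore
$$\frac1k\sum_{j=1}^kO_{0j}\le b\sqrt{r+1/k}+o_P(1),\qquad b=C_0K^2\sqrt{\kappa''}+\sqrt{2\mathrm E\xi_1^2\mathrm I(\xi_1>K)}.$$

On the other hand, $O_{01},\dots,O_{0k}$ are i.i.d. given $(\xi,\mathcal T,P^0)$. For $\eta>0$, Jensen's inequality gives
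$$\Pr\big(\min_{1\le j\le k}O_{0j}>r-\eta\big)\ge\Pr(O_{01}>r-\eta)^k,$$
which stays away from zero by the definition of $r$. Hence $r-\eta\le b\sqrt{r+1/k}$. Letting $\eta\downarrow0$ and $k\to\infty$ gives $\sqrt r\le b$. Finally, let $\kappa''\downarrow\kappa'$.

The proposition follows with $\bar e$ equal to the infimum of the bounds on $\sqrt r$ from Steps 3 and 4. □

**Proof of Proposition 4.** Since $\|Z_i\|/\sqrt p\to1$ and $F$ is continuous, $R_i^M/n=1-F(\xi_i)+o_P(1)$. Either system of ranks $R_i$ is consistent if and only if
$$\Pr(\xi_1>\xi_2,\ R_1>R_2)\to0.\tag{A.3}$$
Necessity holds because $F(\xi_1)\ne F(\xi_2)$ almost surely. Sufficiency follows by writing a rank as a sum of pairwise comparisons and using exchangeability.

Suppose that $m_L/\sqrt p$ is bounded along a subsequence. Given $\xi$, the data and all the sets $q$ in $\mathcal Q_L$, the probability of $W_1=0$ is $\prod_{l\le m_L}(1-\varpi_l)$, where each $\varpi_l$ is distributed as $\varpi$ in Lemma 2(1). As $\mathrm E\sum_l\varpi_l=O(1)$ and $\mathrm E\sum_l\varpi_l^2\to0$, this product is bounded away from zero in probability. The event $\{\xi_1>\xi_2,\ J_1\le J_2\}$ is determined by the conditioning and has probability at least $1/4$. Its intersection with $\{W_1=0\}$ thus has probability bounded away from zero. On the intersection, $\widehat L_1\ge\widehat L_2$ and $-W_1\ge-W_2$, so (A.3) fails for both systems.

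Now let $m_L/\sqrt p\to\infty$. Lemma 2(3) gives $W_i/(m_Lc_n)=\xi_i+o_P(1)$, which completes claim 2. By (1),
$$\frac{\widehat L_2-\widehat L_1}{m_Lc_n}=\xi_1-\xi_2+\frac{J_1-J_2}{2m_Lc_n}+o_P(1).$$
The difference $J_1-J_2$ is independent of $\xi$. It is a sum of $m_L$ i.i.d. symmetric variables bounded by one, and its variance is $2m_L\nu/(n-1)$. The fraction containing it therefore has variance of exact order $p^2/(nm_L)$. If this tends to zero, (A.3) holds. If it stays away from zero along a subsequence, then $\operatorname{var}(J_1-J_2)\to\infty$ there, because $m_Lc_n\to\infty$. The standardized difference is then asymptotically normal, and (A.3) fails. □

Assumptions A and B are in force in the lemmas, as is Assumption C wherever a design occurs.

**Lemma 1.** *The likelihood ratio $L=L(\xi,P)$ of $(\xi,P)$ under $\theta$ against $H_0$ satisfies $L=\exp(\delta\Lambda-\delta^2/2)+o_P(1)$, where $\Lambda\Rightarrow N(0,1)$. It is uniformly integrable under $H_0$, so the alternative laws of $(\xi,P)$ are contiguous.*

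**Proof.** Condition on $\xi$, noting that $\|\xi\|^2/n\to1$ almost surely. Both laws of $P$ are invariant under the orthogonal maps fixing $\xi$, whose orbits are the level sets of $b=\xi^\top P\xi/\|\xi\|^2$. Thus $L$ is the likelihood ratio of $b$. Rotating $\xi$ to the first axis gives the classical representation of Hotelling's statistic,
$$b\sim\frac{\chi^2_p(\lambda)}{\chi^2_p(\lambda)+\chi^2_{n-p}},\qquad\lambda=\|\xi\|^2\theta^\top\Sigma^{-1}\theta,$$
with two independent chi-squared variables. So $\Lambda_0=n(b-p/n)/\sqrt{2\nu}$ tends in law to $N(0,1)$ under $H_0$ and to $N(\delta,1)$ under $\theta$.

The noncentral beta law has a monotone likelihood ratio. Hence $L$ is a nondecreasing function of $\Lambda_0$, and its null integral over every interval converges to that of $\exp(\delta x-\delta^2/2)$ with respect to $N(0,1)$. Monotonicity forces locally uniform convergence to this function. Uniform integrability follows because $L\ge0$, $\mathrm EL=1$, and the limit law has mean one.

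It remains to compare $\Lambda$ with $\Lambda_0$:
$$\Lambda=\frac{\|\xi\|^2}n\Lambda_0-\frac1{\sqrt{2\nu}}\sum_i\xi_i^2\Big(P_{ii}-\frac pn\Big).$$
The $P_{ii}$ have variance at most $2\nu/n^2$. They are exchangeable with a constant sum, hence negatively correlated. The last term thus has conditional mean zero and conditional variance at most $n^{-2}\sum_i\xi_i^4$. This tends to zero because $\max_i\xi_i^2/n\to0$. □

For one random pair $(q,s)$, write $E_i=\{|u_{q,s}^\top X_i|<1\}$. Let $\mathcal F$ be generated by all the $\xi_i$ and $Z_i$, and put $\bar w_i=\Pr(E_i\mid\mathcal F)/c_n$.

**Lemma 2.**

*(1) The variable $\varpi=\Pr(E_1\mid\mathcal F,q)$ satisfies $\mathrm E(\varpi^k\mid\xi_1,\xi_2)\le C_k(1+\xi_1)^kp^{-k/2}$ for every integer $k\ge1$.*

*(2) $\mathrm E(\bar w_1-\xi_1)^2\to0$.*

*(3) Let $m_L/\sqrt p\to\kappa_L\in(0,\infty]$ and $w_i=W_i/(m_Lc_n)$. Then*
$$\mathrm E(w_1^k\mid\xi_1,\xi_2)\le C_k(1+\xi_1)^k\quad\text{for every }k,\tag{A.4}$$
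*$n^{-1}\sum_iw_i\xi_i\to1$, and $n^{-1}\sum_iw_i^2\to1/e_L$. If $\kappa_L=\infty$, then $\mathrm E(w_1-\xi_1)^2\to0$.*

**Proof.** Write $\|\xi_q\|^2=\sum_{j\in q}\xi_j^2$. Two standard facts are needed. First, for any $\eta>0$, Chernoff's bound for nonnegative variables gives $\|\xi_q\|^2\ge(1-\eta)p$ outside an event of probability $O(\exp(-cp))$. Second, let $\Gamma$ be a $k\times d$ standard Gaussian matrix, $k\le d$, and let $t\ne0$. Then the shortest solution of $\Gamma u=t$ is rotation invariant, and
$$\|u\|^2=t^\top(\Gamma\Gamma^\top)^{-1}t\sim\|t\|^2/\chi^2_{d-k+1}.\tag{A.5}$$

(1) If $1\in q$, then $E_1$ is impossible. Otherwise, there is a relation $\zeta_1Z_1+\sum_{j\in q}\zeta_jZ_j=0$, unique up to scale, whose coefficients span a uniformly distributed line. After an independent random scaling, they are i.i.d. standard normal and independent of $\xi$. Since $u_{q,s}^\top Z_j=s_j\xi_j$ for $j\in q$,
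$$E_1=\Big\{\Big|\sum_{j\in q}s_j\xi_j\zeta_j\Big|<\xi_1|\zeta_1|\Big\}.\tag{A.6}$$
Choose $v>0$ with $\Pr(\xi_j|\zeta_j|\ge v)\ge3/4$. Given $\xi_1$ and $\xi_2$, at least $p/2$ indices in $q\setminus\{2\}$ satisfy this inequality, except with probability $O(\exp(-cp))$. When they do, (F5) gives $\varpi\le C(1+\xi_1|\zeta_1|)/\sqrt p$. This proves (1).

(2) By (A.6), $\Pr(E_1\mid\xi,q)=\frac2\pi\arctan(\xi_1/\|\xi_q\|)$ when $1\notin q$. Fatou's lemma gives $\liminf\mathrm E\bar w_1\xi_1\ge1$. It remains to show that $\limsup\mathrm E\bar w_1^2\le1$.

Take independent pairs $(q,s)$ and $(q',s')$ conditioned on $1\notin q\cup q'$, with vectors $u$ and $u'$. Let $\Delta$ be the area of the parallelogram that $u$ and $u'$ span. Given these vectors, $(u^\top Z_1,u'^\top Z_1)$ has density at most $1/(2\pi\Delta)$. Since $\mathrm E\xi_1^2=1$,
$$\mathrm E\bar w_1^2=\frac{\pi^2p}4\Pr\big(|u^\top Z_1|<\xi_1,\ |u'^\top Z_1|<\xi_1\big)\le\frac{\pi^2p}4\,\mathrm E\min\Big(1,\frac2{\pi\Delta}\Big).\tag{A.7}$$

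Let $d=|q\setminus q'|$, and let $V$ be the span of $Z_j$, $j\in q\cap q'$, so that $\dim V^\perp=d$. Write $u=u_0+v$ and $u'=u'_0+v'$ with $u_0,u'_0\in V$ and $v,v'\in V^\perp$. By (A.5), $\|u_0\|^2=\|\xi_{q\cap q'}\|^2/\chi$, where $\chi\sim\chi^2_{d+1}$. The vector $v$ solves $\Gamma v=t$, where the rows of $\Gamma$ are the projections of $Z_j$, $j\in q\setminus q'$, onto $V^\perp$, and
$$t=b-\|u_0\|g,\qquad b=(s_j\xi_j)_{j\in q\setminus q'},\qquad g\sim N(0,I_d).$$
Here $\|u_0\|g$ collects the products $Z_j^\top u_0$. With the standard normal variable $\zeta=b^\top g/\|b\|$ and any $\eta\in(0,1)$,
$$\|t\|^2\ge(1-\eta)\|b\|^2+\|u_0\|^2\big(\|g\|^2-\zeta^2/\eta\big).$$
Hypergeometric and chi-squared tail bounds give $d\ge(1-\gamma)p/2$ and $\|g\|^2-\zeta^2/\eta\ge(1-\eta)\chi$, except with probability $O(\exp(-cp))$. With the same kind of exception,
$$\|t\|^2\ge(1-\eta)\|\xi_q\|^2\ge(1-\eta)^2p.$$
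The same bound holds for the right-hand side $t'$ of the analogous system $\Gamma'v'=t'$.

Condition on the two pairs, on $\xi$, on the common $Z_j$, and on the projections of the other $Z_j$ onto $V$. This fixes $t$ and $t'$, while $\Gamma$ and $\Gamma'$ remain independent $d\times d$ standard Gaussian matrices. By (A.5), $v$ and $v'$ are then independent and rotation invariant, with $\mathrm E\|v\|^{-1}=\sqrt{2/\pi}/\|t\|$ and similarly for $v'$. Their angle $\varphi$ has density proportional to $\sin^{d-2}\varphi$, so $\mathrm E(1/\sin\varphi)\to1$ as $d\to\infty$. Projection does not increase area, whence $\Delta\ge\|v\|\|v'\|\sin\varphi$. The last expectation in (A.7) is therefore at most
$$\frac{4+o(1)}{\pi^2(1-\eta)^2p}+O(\exp(-cp)).$$
Letting $\eta\downarrow0$ proves (2).

(3) Given $\mathcal F$, $W_1$ is binomial with mean $m_Lc_n\bar w_1$. Also $m_Lc_n\to\lambda=2(1-\gamma)\kappa_L/\pi>0$. Hence $\mathrm E(w_1^k\mid\mathcal F)\le C_k(1+\bar w_1)^k$, and (A.4) follows from part (1) and Jensen's inequality. If $\lambda=\infty$, then $\mathrm E(w_1-\bar w_1)^2\le\mathrm E\bar w_1/(m_Lc_n)\to0$, and the remaining assertions follow from part (2).

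Let $\lambda<\infty$. Given $\xi$, a set $q$ avoiding $1$ and $2$, and $u_{q,s}$, the events $E_1$ and $E_2$ are independent, with probabilities at most $\xi_i/\|u_{q,s}\|$. By (A.5), $\Pr(E_1\cap E_2)\le2/p+O(\exp(-cp))$. Thus
$$m_L\Pr(E_1\cap E_2\mid\mathcal F)\to0,\qquad m_L\Pr(E_i\mid\mathcal F)-\lambda\xi_i\to0.$$
By the Poisson limit theorem, $(W_1,\xi_1)$ and $(W_2,\xi_2)$ tend jointly in law to two independent pairs, in each of which $W_i$ is Poisson with conditional mean $\lambda\xi_i$. By exchangeability, averages of bounded continuous functions of $(w_i,\xi_i)$ then converge in $L^2$ to their limiting means. Uniform integrability, which follows from (A.4), extends the convergence in probability to $w_i\xi_i$ and $w_i^2$. The two means are $1$ and $1+\mu/\lambda=1/e_L$. □

**Lemma 3.** *The six variables $G_{ij}$, $1\le i<j\le4$, have bounded fourth moments and tend in law to independent standard normal variables. If $m_C/p\to\kappa_C\in(0,\infty]$, then $\mathrm EB_{12}^4\le C$, and the six pairs $(G_{ij},B_{ij})$ tend in law to independent centered normal pairs with variances $1$ and $e_C^{-2}$ and covariance $1$. The same holds with $B^*$ in place of $B$.*

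**Proof.** The leading $4\times4$ block of $P-\frac pnI$ is distributed as
$$(V+V')^{-1/2}\big[(1-\tfrac pn)V-\tfrac pnV'\big](V+V')^{-1/2},$$
where $V$ and $V'$ are independent standard Wishart matrices with $p$ and $n-p$ degrees of freedom. Here $(V+V')/n\to I_4$. The bracket is centered, and its entries above the diagonal are uncorrelated with variance $\nu$. The central limit theorem gives the limit of the $G_{ij}$. By polarization, $2P_{12}$ is a difference of two $\mathrm{Beta}(p/2,(n-p)/2)$ variables. Their fourth central moments are $O(\nu^2/n^4)$, so $\mathrm EG_{12}^4\le C$. Also $(n-1)\mathrm EP_{12}^2=\mathrm EP_{11}(1-P_{11})=\nu/(n+2)$, which gives $\mathrm EG_{12}^2\le1$.

Write $\sigma_{qi}=S^q(X_i)$. Let $\bar H_{ij}$ be the average of $\sigma_{qi}\sigma_{qj}$ over all of $\mathcal Q(n,p-1)$, and put $\bar B_{ij}=\pi\sqrt\nu\bar H_{ij}/(2\omega)$. The key estimate is
$$\mathrm E(\bar B_{12}-G_{12})^2\le C/\nu.\tag{A.8}$$
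It follows from $\mathrm EG_{12}^2\le1$ and the next two calculations.

*The second moment.* Note that $\omega=\Pr(1,2\notin q)$. Take independent uniform sets $q$ and $q'$ avoiding $1$ and $2$, and put $\rho=d_q^\top d_{q'}$. The formula for the correlation of Gaussian signs gives
$$\mathrm E\bar H_{12}^2=\omega^2\,\mathrm E\big(\tfrac2\pi\arcsin\rho\big)^2.\tag{A.9}$$
The number $k=|q\setminus q'|$ has probabilities $\binom{p-1}k\binom{n-p-1}k\big/\binom{n-2}{p-1}$. Given $q$, $q'$ and the common points, the two normal lines are independent and uniform in a space of dimension $k+1$. Vandermonde's identity yields
$$\mathrm E\rho^2=\mathrm E\frac1{k+1}=\frac{n-1}{p(n-p)}\le\frac1\nu,$$
$$\mathrm E\rho^4\le\mathrm E\frac3{(k+1)(k+2)}=\frac{3n(n-1)}{p(p+1)(n-p)(n-p+1)}\le\frac3{\nu^2}.$$
As $\arcsin^2\rho\le\rho^2+C\rho^4$, this gives $\mathrm E\bar B_{12}^2\le1+C/\nu$.

*The mixed moment.* Fix $q$ avoiding $1$ and $2$, and let $v=Yd_q/\|Yd_q\|$. Then $Pv=v$, and $v$ is supported on the $n'=n-p+1$ coordinates outside $q$. The law of $(P,v)$ is invariant under orthogonal maps of these coordinates. So $v$ is uniform on their unit sphere, and the conditional mean of the corresponding block of $P$ given $v$ is $vv^\top+b(I-vv^\top)$ for a constant $b$. Taking traces gives $1+b(n'-1)=n'p/n$, that is, $1-b=n'/n$. Therefore
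$$\mathrm E\,\sigma_{q1}\sigma_{q2}P_{12}=\frac{n'}n\,\mathrm E|v_1v_2|=\frac2{\pi n}.$$
Hence $\mathrm E\bar B_{12}G_{12}=1$, and (A.8) is proved.

Since $|\bar B_{12}|\le C\sqrt\nu$, one has $|\bar B_{12}|\le|G_{12}|+\min(|\bar B_{12}-G_{12}|,C\sqrt\nu)$. Thus (A.8) gives $\mathrm E\bar B_{12}^4\le C$.

It remains to add the sampling error. Given $\mathcal F$, the vector $(H_{ij})_{i<j\le4}$ is an average of $m_C$ bounded i.i.d. vectors with mean $(\bar H_{ij})$. Hence $\mathrm E(B_{12}-\bar B_{12})^4\le C\nu^2/m_C^2\le C$. The conditional covariance matrix of one summand tends to $(1-\gamma)^2I_6$. Indeed, $\bar H_{ij}\to0$, and each squared coordinate has conditional mean $\omega$. A product of two different coordinates contains at least two indices exactly once, so the calculation behind (A.9) bounds the second moment of its conditional mean by $\mathrm E\bar H_{12}^2\to0$.

By the conditional central limit theorem, the six variables $B_{ij}-\bar B_{ij}$ are asymptotically independent of each other and of the $G_{ij}$. They are asymptotically centered normal with variance
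$$\lim\frac{\pi^2\nu}{4\omega m_C}=\frac{\pi^2}{4(1-\gamma)\kappa_C}=e_C^{-2}-1.$$
Together with (A.8), this proves the claims about $B$. Finally, $\cos a_{ij}=\sin(\pi H_{ij}/2)$ and $H_{ij}\to0$, so $|B^*_{ij}|\le|B_{ij}|$ and $B^*_{ij}-B_{ij}\to0$. □

Call nonnegative weights $w$ *regular* if they are exchangeable jointly with the observations and the design, and satisfy either (A.4) or $\mathrm Ew_1^k\le C_k$ for all $k$. They may depend on the data and the design.

**Lemma 4.** *Let $w$ and $w'$ be regular. Let $D,D'\in\{G,B\}$ or $D,D'\in\{G,B^*\}$, with $m_C/p\to\kappa_C\in(0,\infty]$ unless $D=D'=G$. Let $\varrho$ be the limiting covariance of $D_{12}$ and $D'_{12}$ from Lemma 3. Then*
$$\|[D]_w\|_{\rm op}\to0,\qquad\big\langle[D]_w,[D']_{w'}\big\rangle-\varrho\Big(\frac1n\sum_iw_iw'_i\Big)^2\to0.$$

**Proof.** The variable $D_{12}$ is independent of $\xi$ and has a bounded fourth moment. Under (A.4), Hölder's inequality bounds the conditional third moment of $w_1w_2|D_{12}|/\{(1+\xi_1)(1+\xi_2)\}$ given $\xi_1,\xi_2$ by a constant. As $(1+\xi_1)^2(1+\xi_2)^2$ is integrable, $(w_1w_2D_{12})^2$ is uniformly integrable. Under the other moment condition, this follows directly from Hölder's inequality. In both cases, $w_1^2$ is uniformly integrable too.

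Clip all weights and entries to $[-K,K]$. This changes $[D]_w$ and $[D']_{w'}$ in mean squared Frobenius norm, and $n^{-1}\sum_iw_iw'_i$ in $L^1$, by amounts that vanish uniformly in $n$ as $K\to\infty$. The limiting covariance of the clipped entries tends to $\varrho$. It therefore suffices to treat the clipped quantities.

For bounded continuous $f$, let $\Psi$ have zero diagonal and entries $\Psi_{ij}=f(D_{ij},D'_{ij})-\lim\mathrm Ef(D_{12},D'_{12})$. Exchangeability and Lemma 3 give
$$n^{-4}\,\mathrm E\operatorname{tr}\Psi^4=\mathrm E\,\Psi_{12}\Psi_{23}\Psi_{34}\Psi_{41}+O(1/n)\to0.$$
Thus $\|\Psi\|_{\rm op}=o_P(n)$, and this persists after multiplication by bounded diagonal matrices, however they depend on $\Psi$. For the first assertion, take for $f$ the clipped first argument, whose limiting mean is zero. For the second, take the product of the two clipped arguments. □
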